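# The Bit Complexity of Distributed Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** SIGN-SGD sends one bit per coordinate per iteration. We ask how many bits any distributed method needs on convex problems. Our main result is a lower bound for arbitrary randomized protocols, with no restriction on local computation, message format or number of rounds. Two workers holding quadratics with condition number $\kappa$ must send $\Omega(d\sqrt\kappa\log(1/\delta))$ bits to reduce the objective gap by a factor $\delta\le10^{-4}$, provided $\kappa\ge C$ and $d\ge C\kappa^2/\delta^2$ for an absolute constant $C$. We then consider the setting of SIGN-SGD: convex, $\ell_\infty$-smooth objectives and the criterion $\|\nabla f\|_1\le\varepsilon$. Let $\Delta^*$ bound the initial gap and put $Q=\sqrt{L_\infty\Delta^*}/\varepsilon$. For $Q\ge C$ and $d\ge CQ^4$, we show that $\Omega(dQ)$ bits are necessary. A protocol with exact gradients, known problem constants and shared randomness matches both lower bounds up to logarithmic factors. The standard SIGN-SGD estimate corresponds to $dQ^2$ bits.

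## 1. Problem setup and why the bit count matters

**Optimization problem.** A server and $M$ workers solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1M\sum_{i=1}^M f_i(x),$$

where only worker $i$ knows $f_i$.

**Why SIGN-SGD?** The update $x^{t+1}=x^t-\gamma\,\mathrm{sign}(\nabla f(x^t))$ is described by about $d$ bits. With exact gradients it satisfies (Bernstein et al., 2018)

$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|_1\le\frac{\Delta^*}{\gamma T}+\frac{\gamma L_\infty}{2}.$$

The best stepsize reaches accuracy $\varepsilon$ in $O(Q^2)$ iterations, where

$$Q=\sqrt{L_\infty\Delta^*}/\varepsilon .$$

This amounts to $O(dQ^2)$ bits. Medyakov et al. (2026) remove the stepsize tuning for convex objectives, and they observe that their convex rate is no better than the non-convex one.

**Why count all the bits?**

- Shorter messages help only if the number of rounds does not grow in proportion.
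- A worker knows its whole function. It can send sketches, curvature information or solutions of local problems, and gradient-oracle lower bounds do not cover such messages.
- The answer itself can be written with $\widetilde O(d)$ bits. The question is whether finding it costs polynomially more.

## 2. Related work and contributions

### 2.1 Related work

• **Unrestricted protocols.** Tsitsiklis and Luo (1987) introduced the communication complexity of convex optimization and proved a bound of order $d\log(1/\varepsilon)$. Korhonen and Alistarh (2021) obtained bounds of this type for many workers. *These bounds grow only logarithmically with the problem constants.* Bounds quadratic in $d$ are known for solving linear systems exactly (Vempala et al., 2020) and for one-pass regression (Dagan et al., 2019). *They do not cover interactive protocols on well-conditioned problems.*

• **Restricted protocols.** Arjevani and Shamir (2015) split a chain-like quadratic between two workers and proved that $\Omega(\sqrt\kappa\log(1/\delta))$ rounds are needed. This is the closest earlier result. Later bounds account for compression or bandwidth (He et al., 2023; Tyurin, 2026). *These arguments restrict the vectors that an algorithm can form, or the way it compresses them.* We know of no earlier bound for unrestricted interactive protocols that grows polynomially in $\kappa$ at fixed accuracy.

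• **Techniques.** Conditioning on the beginning of a hidden path comes from pointer chasing (Nisan and Wigderson, 1993). Tracking the overlap with a hidden vector is used in matrix-vector query bounds (Simchowitz et al., 2018). Our upper bound adapts accelerated random search (Nesterov and Spokoiny, 2017). Yue et al. (2023) used shared random directions to save communication, and modular summation is standard in secure aggregation (Bonawitz et al., 2017).

### 2.2 Contributions

- **A lower bound for all protocols.** In polynomially large dimension, strongly convex quadratics require $\Omega(d\sqrt\kappa\log(1/\delta))$ bits (Theorem 1). Thus each round in the bound of Arjevani and Shamir costs $\Omega(d)$ bits on average, and no structural assumption is needed.
- **The sign geometry.** For two workers, $Q\ge C$ and $d\ge CQ^4$, convex $\ell_1$-stationarity costs $dQ$ bits up to logarithmic factors (Theorems 2 and 3).
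- **Streaming.** Under the conditions of Theorem 1, we obtain a tradeoff between passes and memory for least squares (Corollary 1).

## 3. Protocol design and theoretical analysis

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_W$ for the orthogonal projection onto a subspace $W$. The letters $c,C$ denote positive absolute constants.

**Protocols.** Workers write bits on a board that everyone can read. The board and shared randomness determine who writes next and when the protocol stops. Each bit is an arbitrary measurable function of the writer's objective, the board and random bits. The server outputs a point $\hat x$ determined by the board and its randomness. The *cost* is the worst-case number of bits written. Local computation and server broadcasts are therefore free in our lower bounds.

**Assumption 1: Smoothness.** Each $f_i$ satisfies $\|\nabla f_i(x)-\nabla f_i(y)\|_1\le L_\infty\|x-y\|_\infty$.

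**Assumption 2: Convexity.** Each $f_i$ is convex.

**Assumption 3: Finite minimum.** The minimum $f^*$ is attained, and $f(x^0)-f^*\le\Delta^*$.

These describe the convex setting of SIGN-SGD. We also use the classical Euclidean setting.

**Assumption 4: Conditioning.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth in the Euclidean norm. We put $\kappa=L/\mu$.

### 3.1 Lower bound idea: a path through two rotations

The workers receive independent Haar-random rotations $A,B\in SO(n)$, where $d=2n$. A public unit vector $v_0$ starts the path

$$v_{j+1}=Av_j\ \ (j\text{ even}),\qquad v_{j+1}=Bv_j\ \ (j\text{ odd}).$$

We build quadratics whose approximate minimizers must correlate with $v_J$, for $J$ of order $\sqrt\kappa\log(1/\delta)$. All steps of the path use the same space, so the dimension does not grow in proportion to $J$. The core of the paper shows that the steps must nevertheless be paid for separately.

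**Proposition 1: Propagation bound.** *Let $J\ge4$ and $n\ge\max\{400,4J^2\}$. If a deterministic protocol on $(A,B)$ costs at most $nJ/6400$ bits, then every unit vector $w$ determined by its transcript satisfies*

$$\mathbb E\langle w,v_J\rangle^2\le 3e^{-J/8}+80J^3/n.$$

To prove it, we cut the transcript into blocks of about $n/400$ bits. We measure how much of $v_j$ can be located in a small subspace after each block. Mass located before the current block passes to $v_{j+1}$ without loss. At most half of the newly located mass passes on, up to small errors. Information therefore moves along the path at bounded speed.

### 3.2 Lower bounds

**Theorem 1: Strongly convex case.** *Let $\kappa\ge C$, $0<\delta\le10^{-4}$ and $d\ge C\kappa^2/\delta^2$. Suppose that a two-worker protocol, on every pair of quadratics satisfying Assumption 4, returns $\hat x$ with*

$$f(\hat x)-f^*\le\delta\,(f(x^0)-f^*)$$

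*with probability at least $2/3$. Then its cost is at least*

$$c\,d\sqrt\kappa\,\log(1/\delta).$$

*This holds even if the initial gap is known in advance up to a factor of $8$.*

**Theorem 2: Convex case in the sign geometry.** *Let $Q\ge C$ and $d\ge CQ^4$. Suppose that a two-worker protocol, on every pair of quadratics satisfying Assumptions 1–3, returns $\hat x$ with $\|\nabla f(\hat x)\|_1\le\varepsilon$ with probability at least $2/3$. Then its cost is at least $c\,dQ$.*

Both theorems extend to any even number of workers by duplicating the two objectives. The bound then applies to the total cost.

**Corollary 1: Streaming least squares.** *Let $\kappa,\delta,d$ be as in Theorem 1. Consider least-squares problems with at most $2d$ rows whose normal matrix has condition number at most $\kappa$. An algorithm makes $p$ passes over the rows, keeps $S$ bits between rows, and computes its output from its final memory. If it reduces the initial excess loss by the factor $\delta$ with probability at least $2/3$, then $pS\ge c\,d\sqrt\kappa\log(1/\delta)$.*

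### 3.3 A matching protocol

Every sign vector has unit $\ell_\infty$-norm. Under Assumption 1, the curvature along a random sign vector is therefore at most $L_\infty$. This allows Euclidean acceleration with one scalar per message.

**Algorithm 1: Accelerated scalar exchange**

**Input:** $x^0=z^0$, a target $\delta\in(0,1/2]$, and $F=\frac1M\sum_iF_i$. The function $F$ is $\mu$-strongly convex in $\ell_2$ and $\bar L$-smooth in $\ell_\infty$, with initial gap at most $\Delta^*$.

**Set**

$$\tau=\sqrt{\frac{\mu}{d\bar L}},\qquad T=\Big\lceil\frac1\tau\ln\frac{40}\delta\Big\rceil,\qquad h=\sqrt{\frac{\delta\tau\bar L\Delta^*}5},$$

$$G=\bar L\sqrt{60T\Delta^*/\mu},\qquad P=2\lceil M(G/h+1)\rceil+1.$$

**For** $t=0,\dots,T-1$:

1. Put $y^t=(x^t+\tau z^t)/(1+\tau)$. Draw a shared uniform vector $r^t\in\{\pm1\}^d$.
2. Worker $i$ rounds $\langle\nabla F_i(y^t),r^t\rangle/h$ to an adjacent integer without bias, and sends it modulo $P$.
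3. The server broadcasts the representative $I\in(-P/2,P/2)$ of the sum. Put $s=hI/M$.
4. Put $x^{t+1}=y^t-(s/\bar L)r^t$ and $z^{t+1}=(1-\tau)z^t+\tau y^t-(\tau s/\mu)r^t$.

**Output:** $x^T$.

**Theorem 3: Upper bounds.** *Suppose that gradients are exact and the constants in the assumptions are known. With suitable inputs, Algorithm 1 has the following guarantees, each with probability at least $0.8$.*

*(a) Under Assumptions 1–3 and $Q\ge1$, it finds $\hat x$ with $\|\nabla f(\hat x)\|_1\le\varepsilon$ using $O(dQ\log(2Q)\log(2MdQ))$ bits per worker.*

*(b) Under Assumptions 3–4 and $\delta\le1/2$, it finds $\hat x$ with $f(\hat x)-f^*\le\delta\Delta^*$ using $O(d\sqrt\kappa\log(1/\delta)\log(Md\kappa/\delta))$ bits per worker.*

**Discussion of bounds.**

- For two workers, the bounds match up to logarithmic factors in the stated dimension ranges. The upper bounds include broadcasts.
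- Decreasing $\kappa$ if necessary, Theorem 1 gives $\Omega(d\min\{\sqrt\kappa,d^{1/4}\})$ bits at $\delta=10^{-4}$ for all sufficiently large $d$ and $\kappa$.
- For high-dimensional $\ell_\infty$-smooth convex minimization, the number of gradient calls admits essentially no acceleration (Guzmán and Nemirovski, 2015). Theorem 3(a) shows that the number of bits does: it falls from $dQ^2$ to $\widetilde O(dQ)$.
- Algorithm 1 needs no bound on the heterogeneity of the workers. It uses $\widetilde O(dQ)$ short rounds, and we make no claim that this round count is optimal.

## 4. Conclusion

In polynomially large dimension, no combination of compression and local computation removes the factor $\sqrt\kappa$ from the total communication of two workers. In the convex setting of SIGN-SGD, the optimal total is $d\sqrt{L_\infty\Delta^*}/\varepsilon$ bits up to logarithms. The remaining logarithms, the range $d\ll\kappa^2$ and the optimal dependence on $M$ are open.

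## Appendix A. Proof of Proposition 1

### A.1 Preliminaries

Put $E_j=\mathrm{span}(v_0,\dots,v_{j-1})$ and $E_0=\{0\}$. All subspaces and eigenvectors below are chosen measurably.

**Concentration** (Meckes, 2019, Theorem 5.17). If $R$ is Haar on $SO(n')$ and $g$ is $K$-Lipschitz in the Frobenius norm, then

$$\mathbb P\{g(R)\ge\mathbb Eg(R)+s\}\le\exp\big(-(n'-2)s^2/(24K^2)\big).$$

For $n\ge100$ and $n'\ge n/2$, the right side is at most $\exp(-s^2/(\varsigma K^2))$, where $\varsigma=50/n$.

**Conditioning on the path.** Each new path vector reveals the value of one matrix at an already revealed vector. By induction, given $v_0,\dots,v_{j-1}$, the matrices $A$ and $B$ are independent, and each is Haar conditioned on its values at some vectors of $E_j$. Each conditional law is thus invariant under right multiplication by rotations that fix $E_j$ pointwise. For $j\ge1$, one matrix determines $v_j$, and the other maps $v_j$ to $v_{j+1}$.

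**Orthogonal splitting.** Let $A$ be orthogonal and let $V,W$ be subspaces. Put $u_\perp=u-P_Wu$ and $V'=P_{(AW)^\perp}V$. Since $V\subseteq AW\oplus V'$,

$$\|P_VAu\|^2\le\|P_Wu\|^2+\|P_{V'}Au_\perp\|^2.\tag{1}$$

The space $V'$ has dimension at most $\dim V$ and depends on $A$ only through $AW$.

Apply (1) to the matrix that maps $v_j$ to $v_{j+1}$, with $W=E_j$, and average over rotations of $E_j^\perp$. For $j\le n/2$ and any $V$ of dimension at most $D$ determined by $v_0,\dots,v_j$, this gives

$$\mathbb E\|P_Vv_{j+1}\|^2\le\mathbb E\|P_{E_j}v_j\|^2+2D/n.\tag{2}$$

Taking $V=E_{j+1}$ and summing yields

$$\mathbb E\langle v_0,v_j\rangle^2\le\mathbb E\|P_{E_j}v_j\|^2\le2j^2/n\qquad(j\ge1).\tag{3}$$

For $j>n/2$, the bound (3) is trivial.

### A.2 The effect of one block

**Lemma 1.** *Let $n\ge100$. Let the inputs $A\in SO(n)$ and $B$ be independent, and let $u=u(B)$ be a unit vector. Assume that the law of $A$ is invariant under right multiplication by rotations fixing a subspace $E$ pointwise.*

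*Let $\lambda$ be the transcript of a deterministic protocol, of fixed length at most $t$. Let $\pi$ be $\lambda$ without its last $\ell$ bits. Let $W=W(\pi)\supseteq E$ and $V=V(\lambda,u)$ have dimensions at most $D\le n/2$. Put*

$$u_\perp=u-P_Wu,\qquad\Sigma_\pi=\mathbb E[u_\perp u_\perp^\top\mid\pi],\qquad\Sigma_\lambda=\mathbb E[u_\perp u_\perp^\top\mid\lambda].$$

*Then*

$$\mathbb E\|P_VAu\|^2\le\mathbb E\|P_Wu\|^2+\frac{200}n\Big(\ell\,\mathbb E\|\Sigma_\lambda\|+(t+1)\,\mathbb E\|\Sigma_\pi\|+1\Big)+\frac{8D}n.$$

The newly available information $\Sigma_\lambda$ is multiplied only by the length of the last block.

*Proof.* Let $\alpha,\beta$ be the laws of $A,B$. The inputs producing a partial transcript $\omega$ form a rectangle $\mathcal A_\omega\times\mathcal B_\omega$.

Fix $\pi$, and hence $W$. For $\omega=\pi$ or an extension $\omega=\lambda$ of $\pi$, define

$$S_\omega=\int_{\mathcal B_\omega}u_\perp u_\perp^\top\,d\beta=\beta(\mathcal B_\omega)\Sigma_\omega.$$

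For $A'\in\mathcal A_\pi$, let $\Lambda(A')$ be the set of extensions $\lambda$ with $A'\in\mathcal A_\lambda$. The sets $\mathcal B_\lambda$, $\lambda\in\Lambda(A')$, partition $\mathcal B_\pi$. Therefore

$$\sum_{\lambda\in\Lambda(A')}S_\lambda=S_\pi\qquad\text{for every }A'\in\mathcal A_\pi.\tag{4}$$

For every $A\in SO(n)$, whether or not it lies in $\mathcal A_\pi$, define

$$g_\lambda(A)^2=\int_{\mathcal B_\lambda}\|P_{V'}Au_\perp\|^2\,d\beta,\qquad V'=P_{(AW)^\perp}V(\lambda,u).$$

Define also

$$\theta_\lambda=\sqrt{2D\beta(\mathcal B_\lambda)/n}+\sqrt{\varsigma\ell\|S_\lambda\|},\qquad e_\lambda=(g_\lambda-\theta_\lambda)_+,$$

$$Z_\pi(A)=\max_{A'\in\mathcal A_\pi}\Big(\sum_{\lambda\in\Lambda(A')}e_\lambda(A)^2\Big)^{1/2}.$$

The maximum ranges over finitely many families. Terms with $S_\lambda=0$ vanish, so we ignore them.

*Step 1: each extension has a small excess.* By invariance, we may write $A=A_0R$. Here $A_0\sim\alpha$, and $R$ is an independent rotation that fixes $W$ and is Haar on $W^\perp$. Fix $A_0$. Then $V'$ does not depend on $R$, and the triangle inequality gives

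$$|g_\lambda(A_0R)-g_\lambda(A_0R')|^2\le\mathrm{tr}\big((R-R')S_\lambda(R-R')^\top\big).\tag{5}$$

So $g_\lambda$ is $\|S_\lambda\|^{1/2}$-Lipschitz in $R$. The vector $A_0Ru_\perp$ is uniform on a sphere of radius at most one in $(A_0W)^\perp$. Hence $\mathbb E_Rg_\lambda^2\le2D\beta(\mathcal B_\lambda)/n$. Concentration gives, for $s\ge0$,

$$\mathbb P_R\{e_\lambda>s\}\le e^{-\ell}\exp\big(-s^2/(\varsigma\|S_\lambda\|)\big).$$

Thus $\mathbb E_Re_\lambda^2\le e^{-\ell}\varsigma\|S_\pi\|$. There are at most $2^\ell$ extensions, so

$$\mathbb E_RZ_\pi^2\le\varsigma\|S_\pi\|.$$

*Step 2: the total excess concentrates.* Sum (5) over any family $\Lambda(A')$ and use (4). The square root associated with that family is $\|S_\pi\|^{1/2}$-Lipschitz in $R$. So is the maximum $Z_\pi$.

Put $Y=\big(Z_\pi/\sqrt{\varsigma\|S_\pi\|}-1\big)_+^2$. Concentration gives $\mathbb P\{Y>y\}\le e^{-y}$ for every $A_0$, and hence also under $\alpha$. Consequently,

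$$\int_{\mathcal A_\pi}Y\,d\alpha\le t\,\alpha(\mathcal A_\pi)+\mathbb E(Y-t)_+\le t\,\alpha(\mathcal A_\pi)+e^{-t}.$$

Since $Z_\pi^2\le2\varsigma\|S_\pi\|(1+Y)$, we obtain

$$\int_{\mathcal A_\pi}Z_\pi^2\,d\alpha\le2\varsigma\|S_\pi\|\big((t+1)\alpha(\mathcal A_\pi)+e^{-t}\big).\tag{6}$$

*Step 3: sum over transcripts.* For $A\in\mathcal A_\pi$, the family $\Lambda(A)$ is one of those in the definition of $Z_\pi$. Therefore

$$\mathbb E\|P_{V'}Au_\perp\|^2=\sum_\pi\int_{\mathcal A_\pi}\sum_{\lambda\in\Lambda(A)}g_\lambda^2\,d\alpha\le2\sum_\lambda\alpha(\mathcal A_\lambda)\theta_\lambda^2+2\sum_\pi\int_{\mathcal A_\pi}Z_\pi^2\,d\alpha.$$

The first term on the right is at most $8D/n+4\varsigma\ell\,\mathbb E\|\Sigma_\lambda\|$. There are at most $2^t$ values of $\pi$, and $\|S_\pi\|\le1$. By (6), the second term is at most $4\varsigma(t+1)\mathbb E\|\Sigma_\pi\|+4\varsigma$. Inequality (1) completes the proof. ∎

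### A.3 The recursion

Put

$$\ell=\lfloor n/400\rfloor,\qquad m_*=\lfloor J/4\rfloor,\qquad t=m_*\ell,\qquad D=2J^2.$$

Then $nJ/6400\le t\le nJ/1600$. Pad the protocol to exactly $t$ bits, and let $\Pi_m$ be its first $m\ell$ bits.

For $1\le j\le J$ and $0\le m\le m_*$, call a random subspace *$(j,m)$-admissible* if

- it is determined by $v_0,\dots,v_{j-1}$ and $\Pi_m$;
- it contains $E_j$;
- its dimension is at most $j+J^2+m$.

These dimensions are at most $D\le n/2$. Let $s_j(m)$ be the supremum of $\mathbb E\|P_Wv_j\|^2$ over admissible $W$. Put $\phi=29J^2/n$, so that $\phi\ge(8D+200)/n$.

The boundary values satisfy $s_1(m)\le1$ and, by (2), $s_j(0)\le j\phi$. We claim that for $1\le j<J$ and $1\le m\le m_*$,

$$s_{j+1}(m)\le\Big(1+\frac1J\Big)\frac{s_j(m-1)+s_j(m)}2+\phi.\tag{7}$$

Let $V$ be $(j+1,m)$-admissible. Consider the second moment of $P_{E_j^\perp}v_j$ given $v_0,\dots,v_{j-1},\Pi_{m-1}$. Let $W$ be $E_j$ together with the top $J^2+m-1$ eigenvectors of this matrix in $E_j^\perp$.

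Condition on $v_0,\dots,v_{j-1}$. Lemma 1 applies with $u=v_j$, $E=E_j$, $\pi=\Pi_{m-1}$ and $\lambda=\Pi_m$, after exchanging the workers if necessary. Averaging over the conditioning, set

$$a=\mathbb E\|P_Wv_j\|^2,\qquad b=\mathbb E\|\Sigma_\lambda\|.$$

We use three facts.

1. The space $W$ is $(j,m-1)$-admissible, so $a\le s_j(m-1)$.
2. Adding to $W$ a top eigenvector of $\Sigma_\lambda$ in $W^\perp$ gives a $(j,m)$-admissible space. So $a+b\le s_j(m)$.
3. The norm $\|\Sigma_\pi\|$ is at most each of the eigenvalues already removed, and at least $J^2$ were removed. So $\mathbb E\|\Sigma_\pi\|\le a/J^2$.

Since $200\ell/n\le1/2$ and $200(t+1)/n\le J$, Lemma 1 gives

$$\mathbb E\|P_Vv_{j+1}\|^2\le a+\frac b2+\frac aJ+\phi\le\Big(1+\frac1J\Big)\frac{a+(a+b)}2+\phi.$$

This proves (7). Induction on $j$, using the boundary values, yields

$$s_j(m)\le(1+1/J)^j\Big(\mathbb P\{\mathrm{Bin}(j-1,\tfrac12)<m\}+j\phi\Big).$$

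By Hoeffding's inequality,

$$\mathbb P\{\mathrm{Bin}(J-1,\tfrac12)<m_*\}\le\mathbb P\{\mathrm{Bin}(J,\tfrac12)\le J/4\}\le e^{-J/8}.$$

Finally, $E_J+\mathrm{span}(w)$ is $(J,m_*)$-admissible. Hence $\mathbb E\langle w,v_J\rangle^2\le e\,(e^{-J/8}+29J^3/n)$, which proves Proposition 1. ∎

## Appendix B. Proofs of the lower bounds

### B.1 The hard quadratics

Fix an integer $N\ge64$ and put $\rho=1-1/N$. For $x=(x',x'')\in\mathbb R^{2n}$, define the orthogonal map $Ux=(Bx'',Ax')$ and the vector $\mathbf e=(v_0,0)$. For $j\ge0$, the vector $U^j\mathbf e$ is $(v_j,0)$ or $(0,v_j)$, according to the parity of $j$. Take $x^0=0$ and

$$f_1(x)=\rho\|x''-Ax'\|^2+\frac{\|x\|^2}{2N^2}-\langle\mathbf e,x\rangle,$$

$$f_2(x)=\rho\|x'-Bx''\|^2+\frac{\|x\|^2}{2N^2}-\langle\mathbf e,x\rangle.$$

Both are $N^{-2}$-strongly convex and $4$-smooth. Their average is $f(x)=\frac12x^\top Hx-\langle\mathbf e,x\rangle$, where

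$$H=(I-\rho U)^\top(I-\rho U),\qquad H^{-1}=\frac1{1-\rho^2}\sum_{p\in\mathbb Z}\rho^{|p|}U^p.$$

**Lemma 2.** *Let $N\ge C$, $0<\delta\le10^{-4}$ and $n\ge CN^4/\delta^2$. There is an event $\mathcal E$, depending only on $(A,B)$ and of probability at least $0.9$, on which $N/8\le f(0)-f^*\le N$. Every randomized protocol of cost at most $c\,nN\ln(1/\delta)$ satisfies*

$$\mathbb P\{\mathcal E\text{ and }f(\hat x)-f^*\le\delta(f(0)-f^*)\}\le0.1.$$

*Proof.* By fixing its randomness, we may assume that the protocol is deterministic. Put

$$J=\Big\lfloor\frac N4\ln\frac1{144\delta}\Big\rfloor.$$

Then $J\ge N$, $J\ge N\ln(1/\delta)/20$ and $J^4/\delta\le N^4/\delta^2$. Also $\rho^{2J}\ge e^{-4J/N}\ge144\delta$. Proposition 1 therefore applies for suitable $c$ and $C$.

Write $x^*=H^{-1}\mathbf e$, and for $i\ge0$ put

$$G_i=\langle U^i\mathbf e,x^*\rangle=\frac{\rho^i+\xi_i}{1-\rho^2},\qquad\xi_i=\sum_{p\ne0}\rho^{|i-p|}\langle\mathbf e,U^p\mathbf e\rangle.$$

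By (3), $\mathbb E|\langle\mathbf e,U^p\mathbf e\rangle|\le|p|\sqrt{2/n}$ for $p\neq0$. Since $\sum_p|p|\rho^{|i-p|}\le2Ni+2N^2$, it follows that

$$\mathbb E(|\xi_0|+|\xi_J|)\le9J^2/\sqrt n.$$

Let $\mathcal E=\{|\xi_0|+|\xi_J|\le\rho^J/2\}$. By Markov's inequality, it fails with probability at most $1.5J^2/\sqrt{\delta n}\le0.1$. We have $N/2\le(1-\rho^2)^{-1}\le N$, so on $\mathcal E$,

$$N/4\le G_0\le3N/2,\qquad G_J\ge N\rho^J/4.$$

The bounds on $f(0)-f^*=G_0/2$ follow.

Now suppose that $\mathcal E$ holds and the protocol succeeds. With $\|x\|_H^2=x^\top Hx$, this means $\|\hat x-x^*\|_H^2\le\delta G_0$. Since $U$ commutes with $H$, we have $\|U^J\mathbf e\|_{H^{-1}}^2=G_0$. The Cauchy–Schwarz inequality gives

$$\langle\hat x,U^J\mathbf e\rangle\ge G_J-\sqrt\delta\,G_0\ge N\rho^J/8.$$

Moreover, $\|\hat x\|\le N\|\hat x\|_H\le2N\sqrt{G_0}\le2.5N^{3/2}$.

Let $w$ be the normalized first or second half of $\hat x$, according to the parity of $J$. If that half vanishes, take any fixed unit vector. On the event under consideration,

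$$\langle w,v_J\rangle^2\ge\rho^{2J}/(400N).$$

By Proposition 1 and Markov's inequality, this has probability at most

$$400N\rho^{-2J}\Big(3e^{-J/8}+\frac{80J^3}n\Big)\le1200Ne^{-N/16}+\frac{223J^4}{\delta n}.$$

Here we used $\rho^{-2J}\le\min\{e^{J/16},1/(144\delta)\}$ and $J\ge N$. The right side is at most $0.1$ when $C$ is large enough. ∎

### B.2 Proof of Theorem 1

Take $N=\lfloor\sqrt\kappa/2\rfloor$ and $n=\lfloor d/2\rfloor$. Multiply both objectives by $L/4$, so that Assumption 4 holds. If $d$ is odd, add one public, decoupled quadratic coordinate with its minimum at zero.

On $\mathcal E$, the initial gap is known up to a factor of $8$. A protocol as in the theorem succeeds jointly with $\mathcal E$ with probability at least $0.9\cdot\frac23>0.1$. Lemma 2 gives the bound on its cost. ∎

### B.3 Proof of Theorem 2

Kashin's theorem (1977) provides an absolute constant $c_K>0$ and a subspace of $\mathbb R^d$, of dimension $\lfloor d/2\rfloor$, on which $\|y\|_1\ge c_K\sqrt d\,\|y\|$. Put $n=\lfloor d/4\rfloor$ and fix an isometric embedding $\Phi$ of $\mathbb R^{2n}$ into that subspace. Define

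$$N=\lfloor c_KQ/400\rfloor,\qquad a=\Delta^*/N,\qquad s^2=L_\infty/(4ad),$$

$$\tilde f_i(y)=a\,f_i(s\Phi^\top y).$$

These are convex quadratics. Their Euclidean smoothness constant is at most $4as^2=L_\infty/d$, so Assumption 1 holds. On $\mathcal E$, taken with $\delta=10^{-4}$, their initial gap is at most $aN=\Delta^*$.

Suppose that $\|\nabla\tilde f(\hat y)\|_1\le\varepsilon$, and put $\hat x=s\Phi^\top\hat y$. Since $\nabla\tilde f(\hat y)=as\Phi\nabla f(\hat x)$,

$$\|\nabla f(\hat x)\|^2\le\frac{\varepsilon^2}{c_K^2a^2s^2d}=\frac{4N}{c_K^2Q^2}.$$

On $\mathcal E$, strong convexity then gives

$$f(\hat x)-f^*\le\frac{2N^3}{c_K^2Q^2}\le10^{-4}\cdot\frac N8\le10^{-4}(f(0)-f^*).$$

As in Section B.2, Lemma 2 bounds the cost from below by $c\,nN=\Omega(dQ)$. ∎

### B.4 Proof of Corollary 1

Up to an additive constant,

$$2f(x)=\rho\|x''-Ax'\|^2+\rho\|x'-Bx''\|^2+\|x/N-N\mathbf e\|^2.$$

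This is a least-squares loss with $4n$ rows, each known to at least one worker. Its normal matrix is $H$, with condition number at most $4N^2$. An odd dimension needs one more row.

List the first worker's rows before the others. The workers simulate the streaming algorithm by writing its memory on the board twice per pass. This costs $2pS$ bits, and Lemma 2 applies as in Section B.2. ∎

## Appendix C. Proof of Theorem 3

**The iteration without overflow.** We first analyze Algorithm 1 with exact integer sums in place of residues. Let $x^*$ minimize $F$, let $F^*=F(x^*)$, and define

$$\Psi_t=F(x^t)-F^*+\frac\mu2\|z^t-x^*\|^2.$$

Then $\Psi_0\le2\Delta^*$. Comparing the two curvature bounds along a sign vector gives $\mu d\le\bar L$, so $\tau\le1/d$.

Condition on the past, omit the index $t$, and put $g=\nabla F(y)$. We have $\mathbb E[sr]=g$ and $\mathbb Es^2\le\|g\|^2+h^2/4$. Since $\|r\|_\infty=1$, smoothness gives

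$$\mathbb EF(x^+)\le F(y)-\frac{\|g\|^2}{2\bar L}+\frac{h^2}{8\bar L}.$$

Put $w=(1-\tau)z+\tau y$. Using $\|r\|^2=d$ and $\tau^2d/\mu=1/\bar L$, we get

$$\frac\mu2\mathbb E\|z^+-x^*\|^2\le\frac\mu2\|w-x^*\|^2-\tau\langle g,w-x^*\rangle+\frac{\|g\|^2}{2\bar L}+\frac{h^2}{8\bar L}.$$

The identity $\tau(z-y)=y-x$ and strong convexity imply

$$\begin{aligned}-\tau\langle g,w-x^*\rangle&=\tau\langle g,x^*-y\rangle+(1-\tau)\langle g,x-y\rangle\\&\le\tau F^*+(1-\tau)F(x)-F(y)-\frac{\tau\mu}2\|y-x^*\|^2.\end{aligned}$$

Add these bounds and use $\|w-x^*\|^2\le(1-\tau)\|z-x^*\|^2+\tau\|y-x^*\|^2$. This gives

$$\mathbb E\Psi_{t+1}\le(1-\tau)\mathbb E\Psi_t+\frac{h^2}{4\bar L}.$$

Hence $\mathbb E\Psi_t\le3\Delta^*$ for all $t$, and $\mathbb E\Psi_T\le\delta\Delta^*/10$. With probability at least $0.9$, we have $F(x^T)-F^*\le\delta\Delta^*$.

**Overflow is unlikely.** Both $F(x^t)-F^*$ and $F(z^t)-F^*$ are at most $(\bar L/\mu)\Psi_t$. By convexity, so is $F(y^t)-F^*$. Therefore

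$$\mathbb E\|\nabla F(y^t)\|_1^2\le2\bar L\,\mathbb E[F(y^t)-F^*]\le6\bar L^2\Delta^*/\mu.$$

By Markov's inequality and a union bound, all $T$ gradient norms are at most $G$ with probability at least $0.9$. Every integer sum then has absolute value at most $M(G/h+1)<P/2$, so the modular algorithm produces the same iterates. The total success probability is at least $0.8$.

Since $G^2/h^2=300T/(d\tau^3\delta)$, each worker sends and receives

$$O(T\log P)=O\Big(\frac1\tau\log\frac1\delta\,\log\frac M{\tau\delta}\Big)\text{ bits}.\tag{8}$$

**Part (b).** Take $F=f$ and $\bar L=dL$. Then $1/\tau=d\sqrt\kappa$, and (8) gives the claim.

**Part (a).** Take

$$F_i=f_i+\frac\mu2\|\cdot-x^0\|^2,\qquad\mu=\frac{\varepsilon^2}{16d\Delta^*},\qquad\bar L=2L_\infty,\qquad\delta=\frac1{16Q^2}.$$

These inputs are valid because $\mu d\le L_\infty$ and $F(x^0)-F^*\le\Delta^*$. Here $1/\tau=4\sqrt2\,dQ$, so (8) gives the stated cost.

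On success, $\|\nabla F(x^T)\|_1\le\sqrt{2\bar L\delta\Delta^*}=\varepsilon/2$. Also

$$\frac\mu2\|x^T-x^0\|^2\le F(x^T)-f^*\le2\Delta^*,$$

so $\mu\|x^T-x^0\|_1\le2\sqrt{\mu d\Delta^*}=\varepsilon/2$. Together these give $\|\nabla f(x^T)\|_1\le\varepsilon$. ∎

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.
- K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.
- Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.
- Y. He, X. Huang and K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? *NeurIPS*, 2023.
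- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.
- J. Korhonen and D. Alistarh. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- D. Medyakov, S. Stanko, G. Molodtsov, P. Zmushko, G. Evseev, E. Petrov and A. Beznosikov. Sign-SGD via parameter-free optimization. *ICLR*, 2026. arXiv:2506.03725.
- Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 2017.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
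- J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 1987.
- A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
- S. Vempala, R. Wang and D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
- P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. Preprint, 2023.
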